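# Optimal Rates for the Wasserstein Exponential Smoothing Parameter under Smooth Transport Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein exponential smoothing (WES) forecasts a time series of distributions on $\mathbb R$ using one parameter. Matsubara et al. (2026) showed that minimizing the Wasserstein prediction loss estimates this parameter consistently. We determine how far their result can be improved when $n$ quantiles are observed without error for $T$ periods. We assume that the innovation maps are i.i.d., smooth and spatially stationary, with regular finite-dimensional densities. Their estimator then converges at rate $T^{-1/2}$ for every $n$. For an unknown initial distribution, the optimal rate is $T^{-\alpha_n+o(1)}$, with an explicit exponent $\alpha_n\in[1/2,\infty]$. One estimator attains it at each parameter value without knowing the innovation law, and a matching local minimax lower bound holds even if the law is known. Two quantiles give exponent $1/2$, while three can give an exponent above $2$. If the assumptions hold for every $n$, then $\alpha_n=n+O(1)$ for all but countably many parameter values. For a known initial distribution, the optimal rate is exponential once $n$ exceeds an explicit threshold.

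**Keywords:** Distributional time series; Exponential smoothing; Minimax lower bounds; Divided differences; Random monotone maps.

## 1 Introduction

A distributional time series records many numbers in each period, such as the quantiles of a day's returns or electricity readings. One may hope that this detail makes the dynamics easier to learn than those of a scalar series. In a regular multivariate model, extra coordinates can reduce the asymptotic variance of an estimator, but the rate remains $T^{-1/2}$.

Matsubara, Jiang, Tran and Chen (2026) introduced Wasserstein exponential smoothing (WES), together with a population model driven by random increasing maps. Their main theorem is the consistency of the minimum Wasserstein estimator of the smoothing parameter. Their model includes Gaussian random shifts, for which it reduces to a scalar ARIMA$(0,1,1)$ model. No rate better than $T^{-1/2}$ is therefore available over their whole class.

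We show that the answer changes when the maps deform the distribution in a smooth, nondegenerate way (Assumption 1). The number $n$ of observed quantiles then enters the exponent of the optimal rate. For large $n$, and outside a countable set of parameter values, each further quantile gains about one power of $T$.

The reason is that the quantiles draw together over time. The filter is a contraction in Wasserstein distance, but it can amplify high-order divided differences taken across these converging points. A slightly wrong parameter gives forecasts that are close to the data but cannot be carried onto the data by uniformly smooth maps.

We prove three things under Assumption 1. First, the minimum Wasserstein estimator has the same limit law as in scalar exponential smoothing, whatever the value of $n$. Second, we find the optimal exponent when the initial distribution is unknown, by constructing an estimator and proving a matching lower bound. Third, we do the same when the initial distribution is known. In its two superpolynomial regimes, the bounds agree down to the limiting probability of success.

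Section 2 recalls the model and earlier work, and Section 3 defines the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Supplementary Material.

## 2 Background

### 2.1 Wasserstein Exponential Smoothing

Fix $n\ge2$ probability levels at which the initial distribution $\mu_0$ has distinct quantiles. Put $k=n-1$ and $\mathcal C=\{u\in\mathbb R^n:u_0<\dots<u_k\}$. Maps act on vectors coordinatewise. On this grid, the WES process with parameter $\theta_*$ and random increasing maps $\mathcal E_t$ is
$$V_t=\mathcal E_t(U_{t-1}),\qquad F_t=V_t-U_{t-1},\qquad U_t=U_{t-1}+\theta_*F_t,\qquad U_0\in\mathcal C .$$
The data are $V_1,\dots,V_T$. We write $\mathbb P_{\theta,u}$ for their law under parameter $\theta$ and initial vector $u$. If $\mu_0$ is an empirical distribution on $n$ distinct points, these vectors are the complete data.

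The WES filter started at $w$ is
$$U_0^{\theta,w}=w,\qquad U_t^{\theta,w}=(1-\theta)U_{t-1}^{\theta,w}+\theta V_t .$$
Let $\Omega\subset(0,1)$ be a compact interval with $\theta_*$ in its interior, and fix any starting vector $w^0$. The minimum Wasserstein estimator $\theta_T$ minimizes
$$L_T(\theta)=\frac1{nT}\sum_{t=1}^T\big|U_{t-1}^{\theta,w^0}-V_t\big|_2^2,\qquad\theta\in\Omega .$$

### 2.2 Related Work

The closest result is the consistency theorem of Matsubara et al. (2026), which gives no rate. Jiang et al. (2026) add trend and seasonality, and prove one-step optimality and finite-horizon identification. We know of no earlier rate faster than $T^{-1/2}$ for WES.

Our argument draws on several scalar ideas. Grunwald et al. (1997) showed that exponential smoothing models for nonnegative data degenerate, and we apply the underlying martingale argument to quantile gaps. Estimation can be exponentially fast in explosive autoregressions (Anderson, 1959), and heavy-tailed regressors give fast polynomial rates (Hannan and Kanter, 1977). Chan and Tsay (1996) study non-invertible moving averages through a derived autoregression.

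The moment equation that defines our exponents is that of Kesten (1973). The role of the largest excursion of a random walk is familiar from random environments (Kesten et al., 1975; Sinai, 1982).

WES has bounded innovations here and a uniformly contracting filter, so none of these sources of fast rates is visible in its definition. They appear in its divided differences, where contracting and expanding orders coexist and interact.

## 3 Minimum Roughness Estimation

### 3.1 Divided Differences

For $u\in\mathcal C$ and $z\in\mathbb R^n$, let $D_uz$ be the coefficient vector of the Newton polynomial
$$Q_{u,z}(x)=\sum_{j=0}^k(D_uz)_j\prod_{i<j}(x-u_i),\qquad Q_{u,z}(u)=z .$$
Set $\|z\|_u=\max_j|(D_uz)_j|$. The matrix $D_u$ is lower triangular, with diagonal entries $\prod_{i<j}(u_j-u_i)^{-1}$. Its determinant is $1/J(u)$, where $J(u)=\prod_{0\le i<j\le k}(u_j-u_i)$. For $g\in C^k$, the mean value theorem for divided differences (de Boor, 2005) gives
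$$(D_u\,g(u))_j=g^{(j)}(x_j)/j!\quad\text{for some }x_j\in[u_0,u_j].\tag{1}$$

### 3.2 The Estimator

For the true filter, the forecast error equals $(\mathcal E_t^{-1}-\mathrm{Id})(V_t)$. When the maps and their inverses are uniformly smooth, (1) bounds its divided differences. This suggests the following criterion.

**Definition 1 (Minimum Roughness Estimator).** Let
$$\mathcal R_T(\theta,w)=\sqrt T\,|\theta-\theta_T|+\max_{1\le t\le T}\big\|U_{t-1}^{\theta,w}-V_t\big\|_{V_t}.$$
The estimator $\hat\theta_T$ is the first component of a measurable minimizer over $\Omega\times\mathbb R^n$. If $U_0$ is known, $\tilde\theta_T$ is a measurable minimizer of $\mathcal R_T(\cdot,U_0)$ over $\Omega$.

Minimizers exist because the criterion is continuous, and coercive in $w$. Neither estimator uses the innovation law.

## 4 Theoretical Analysis

All results in this section use the following assumption.

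**Assumption 1 (Smooth, nondegenerate innovations).** The maps $\mathcal E_t$ are independent copies of a map $\mathcal E$ with two properties.

(a) The process $x\mapsto\mathcal E(x)-x$ is centered, strictly stationary and of class $C^n$. It and its first $n$ derivatives are bounded by a constant, and $\mathcal E'$ is bounded below by a positive constant.

(b) For $u\in\mathcal C$, the vector $\mathcal E(u)$ has a jointly measurable density $f(v\mid u)$. For each $R$ there is $C_R$ such that, if $u_k-u_0\le R$ and $\|h\|_u\le1/C_R$, then for all $v$,
$$J(u)f(v\mid u)\le C_R,\qquad \sqrt{J(u)}\,\Big|\sqrt{f(v\mid u+h)}-\sqrt{f(v\mid u)}\Big|\le C_R\|h\|_u .$$

We take $C_R$ large enough that $u+h\in\mathcal C$. Part (b) says that the divided differences of $\mathcal E$ have a bounded density with a square root that is Lipschitz in $h$. It rules out fast rates caused by jumps in the likelihood. By Proposition 3, any law satisfying (a) also satisfies (b) after an arbitrarily small perturbation. Assumption 1 implies the moment and independence assumption of Matsubara et al. (2026).

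### 4.1 The Minimum Wasserstein Estimator

**Proposition 1 (Scalar Limit Law).** For every $n\ge 2$,
$$\sqrt T(\theta_T-\theta_*)\Rightarrow N\big(0,\theta_*(2-\theta_*)\big).$$

Supplement C.1 contains the proof. To first order, the Wasserstein loss gains nothing from additional quantiles.

### 4.2 The Rate Exponent

Define
$$\xi=1-\theta_*+\theta_*\mathcal E'(0),\qquad A_j=(1-\theta_*)\xi^{-j},\qquad\gamma_j=\mathbb E\log A_j .$$
The variable $A_j$ is the one-step amplification of a divided difference of order $j$. By Lemma 1, $\xi$ is nondegenerate with mean one. Hence $\gamma_j$ increases linearly from $\gamma_0<0$. Call order $j$ *stable* if $\gamma_j<0$ and *unstable* if $\gamma_j>0$.

**Definition 2 (Rate Exponent).** Put $\beta_j=0$ if $A_j\le1$ almost surely, and $\beta_j=\infty$ if $\gamma_j=0$. Otherwise put $\beta_j=1/|\kappa_j|$, where $\kappa_j$ is the unique nonzero solution of $\mathbb EA_j^{\kappa}=1$. Set
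$$\alpha_n=\max\{1/2,\beta_0,\dots,\beta_{n-1}\}.$$

**Proposition 2 (Growth of the Exponent).** We have $\alpha_2=1/2$, and $\beta_j>j$ for every unstable $j$. Suppose that Assumption 1 holds for all $n$ and that no $\gamma_j$ vanishes, which excludes at most countably many $\theta_*$. Then
$$\alpha_n=n-1+\frac{|\log(1-\theta_*)|}{\mathbb E[\xi\log\xi]}+O(1/n).$$

See Supplement C.2. The coefficient of $n$ is one for every such innovation law, because the model requires $\mathbb E\,\mathcal E(x)=x$.

### 4.3 Optimal Rates

Lower bounds are stated through the best local probability of success,
$$\mathcal S_T(r,\mathcal U)=\sup_{\check\theta}\ \inf_{|\theta-\theta_*|\le r\log T,\ u\in\mathcal U}\mathbb P_{\theta,u}\big(|\check\theta-\theta|\le r\big).$$
The supremum is over all estimators based on $V_1,\dots,V_T$, including those that use the innovation law.

**Theorem 1 (Unknown Initial Distribution).** Under Assumption 1:

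1. For every $U_0\in\mathcal C$, the error $\hat\theta_T-\theta_*$ is $O_p(T^{-1/2})$, and it is $o_p(T^{-a})$ for every $a<\alpha_n$.
2. For every $a>\alpha_n$ and every nonempty open $\mathcal U\subset\mathcal C$, we have $\mathcal S_T(T^{-a},\mathcal U)\to0$.

Knowledge of $U_0$ does not change the exponent while all orders are stable. Once $n-1\ge\log(1-\theta_*)/\mathbb E\log\xi$, it gives the superpolynomial rates below.

**Theorem 2 (Known Initial Distribution).** Under Assumption 1, let $\gamma=\gamma_{n-1}$ and $\tau^2=\operatorname{Var}(\log A_{n-1})$.

1. If $\gamma<0$, Theorem 1 holds with $\tilde\theta_T$ in place of $\hat\theta_T$ and with $\mathcal U=\{U_0\}$.
2. If $\gamma\ge0$, let $r_T=\exp(-\gamma T-x\tau\sqrt T)$. For a standard Brownian motion $W$, put
$$\Psi(x)=\begin{cases}\mathbb P(\max_{[0,1]}|W|>x),&\gamma=0,\ x>0,\\ \mathbb P(W_1>x),&\gamma>0,\ x\in\mathbb R.\end{cases}$$
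Then
$$\limsup_{T\to\infty}\mathcal S_T(r_T,\{U_0\})\ \le\ \Psi(x)\ \le\ \liminf_{T\to\infty}\mathbb P_{\theta_*,U_0}\big(|\tilde\theta_T-\theta_*|\le r_T\big).$$

The upper bounds on the error are proved in Supplement C.3, and the lower bounds in Supplement C.4.

## 5 Examples

Let $\chi$ be smooth and compactly supported, with $\sum_{m\in\mathbb Z}\chi(x-m)=1$. Let $X$ be uniform on $[0,1]$, and let each $\zeta_{m,j}$ have density $\cos^2(\pi z/2)$ on $[-1,1]$. Take these variables and a random map $\mathcal E^0$ to be mutually independent, and set
$$\mathcal E(x)=\mathcal E^0(x)+\varepsilon\sum_{m\in\mathbb Z}\sum_{j\ge0}\zeta_{m,j}\,\chi(x-X-m)\frac{(x-X-m)^j}{j!}.\tag{2}$$

**Proposition 3 (Small Perturbations).** Let $\mathcal E^0$ satisfy Assumption 1(a). For all small $\varepsilon>0$, the map (2) satisfies Assumption 1 for every $n$ for which $\mathcal E^0$ satisfies (a).

The verification is in Supplement D.

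The random sine map simulated by Matsubara et al. (2026) satisfies (a) for every $n$. Perturb it by (2) and keep their standard normal $\mu_0$. Any prescribed polynomial rate is then attained with enough quantiles. If $\mu_0$ is known, so is any prescribed exponential rate.

For an example with three quantiles, let $\Theta$ be uniform on $[0,2\pi]$ and take
$$\mathcal E^0(x)=x+2\sum_{m\ge1}\frac{r^m}{m}\sin\big(m(x+\Theta)\big),\qquad r=\frac{24}{25}.$$
Its derivative is the Poisson kernel, so (a) holds. At $\theta_*=1/2$ and $\varepsilon=0$,
$$\xi=\frac{1-r\cos\Theta}{1-2r\cos\Theta+r^2},\qquad\mathbb E\log\xi=\log\frac{1+\sqrt{1-r^2}}2=\log\frac{16}{25}.$$
Thus $\gamma_2=\log(625/512)>0.19$, and this inequality persists for small $\varepsilon$. On the same three-point data, $\theta_T$ has error of exact order $T^{-1/2}$, $\hat\theta_T$ has error $o_p(T^{-2})$, and $\tilde\theta_T$ has error $o_p(e^{-0.19T})$.

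## 6 Conclusion

Under Assumption 1, the best rate for the WES parameter is determined by $n$, $\theta_*$ and the law of the slope $\mathcal E'(0)$. The minimum Wasserstein estimator falls short of it whenever $\alpha_n>1/2$.

The fast rates use exact values of quantiles that become exponentially close. They describe the information in the population model, and we make no claim for rounded or resampled data. The lower bounds concern the $n$ observed quantiles, and the upper bounds are pointwise in the parameter. When $U_0$ is unknown and $\alpha_n=\infty$, we prove convergence faster than every power but do not identify the exact rate.

## References

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Ann. Math. Statist.* 30, 676–687.

de Boor, C. (2005). Divided differences. *Surv. Approx. Theory* 1, 46–69.

Chan, N. H. and Tsay, R. S. (1996). Asymptotic inference for non-invertible moving-average time series. *J. Time Ser. Anal.* 17, 1–17.

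Grunwald, G. K., Hamza, K. and Hyndman, R. J. (1997). Some properties and generalizations of non-negative Bayesian time series models. *J. R. Stat. Soc. B* 59, 615–626.

Hannan, E. J. and Kanter, M. (1977). Autoregressive processes with infinite variance. *J. Appl. Probab.* 14, 411–415.

Jiang, P., Chen, W. Y., Matsubara, T. and Tran, M.-N. (2026). Distributional Holt-Winters. arXiv:2611.41639.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Relat. Fields* 71, 19–35.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.

Kesten, H., Kozlov, M. V. and Spitzer, F. (1975). A limit law for random walk in a random environment. *Compositio Math.* 30, 145–168.

Matsubara, T., Jiang, P., Tran, M.-N. and Chen, W. Y. (2026). Wasserstein exponential smoothing for distributional time series forecasting. arXiv:2606.05560.

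Sinai, Ya. G. (1982). The limiting behavior of a one-dimensional random walk in a random medium. *Theory Probab. Appl.* 27, 256–268.

---

# Supplementary Material

Supplement A states six lemmas and Supplement B proves them. Supplement C derives the results of Section 4, and Supplement D proves Proposition 3.

## A Preliminaries for the Main Proofs

Write $\rho=1-\theta$, $\rho_*=1-\theta_*$ and $\delta=\theta-\theta_*$. Let $\mathcal F_t=\sigma(\mathcal E_1,\dots,\mathcal E_t)$, and let $|\cdot|$ denote the maximum norm or its operator norm. Define
$$\phi_t=\rho_*\mathrm{Id}+\theta_*\mathcal E_t,\quad\xi_t=\phi_t'(U_{t-1,0}),\quad d_t=U_{t,k}-U_{t,0},\quad M_{s,t}=D_{U_t}D_{U_s}^{-1}.$$
For $s\le t$, put
$$\Pi_j(s,t)=\prod_{s<r\le t}\rho_*\xi_r^{-j},\qquad\Pi_j(t,s)=1/\Pi_j(s,t).$$

The positive constants $c,C,C_R$ are deterministic, and $\Gamma$ is an almost surely finite random variable. They may change between lines but never depend on $s$, $t$, $T$ or $\theta$.

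### A.1 Contraction of the Quantiles

**Lemma 1.** The variable $\xi_t$ is independent of $\mathcal F_{t-1}$ and has the law of $\xi$, which is nondegenerate with mean one. Almost surely, $d_t$ decays at least exponentially.

**Lemma 2.**

1. $\|F_t\|_u\le C$ for $u\in\{U_{t-2},U_{t-1},U_t,V_t\}$.
2. If $d_{t-1}\le R$, the lower triangular matrix $D_{V_t}D_{U_{t-1}}^{-1}$ and its inverse have norm at most $C_R$.
3. If the $d_r$ with $r$ between $s$ and $t$ inclusive sum to at most $R$, then
$$|M_{s,t}|\le C_R^{|t-s|},\qquad C_R^{-1}\le\frac{\rho_*^{t-s}(M_{s,t})_{jj}}{\Pi_j(s,t)}\le C_R .$$

By Lemma 1, items 2 and 3 hold at all times with $\Gamma$ in place of $C_R$.

Given $s\ge2$, call a variable *external* if it is a measurable function of $U_s$ and the maps $\mathcal E_r$ with $r\notin\{s-1,s\}$. The next lemma rules out cancellation.

**Lemma 3.** Let $y=D_{U_s}F_{s-1}$, and let $y^\circ$ be a measurable function of $y_0,\dots,y_{j-1}$ and external variables. Let $B$ be an event determined by $(\xi_r)_{r>s}$. On $\{d_{s-2}\le R\}$,
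$$\mathbb P\big(B,\ |y_j-y^\circ|\le\epsilon\mid\mathcal F_{s-2}\big)\le C_R\,\epsilon\,\mathbb P(B).$$

### A.2 Roughness of the Filter Error

A *$\theta$-solution* is a sequence satisfying $z_t=\rho z_{t-1}+F_t$. Let $G_t^\theta$ be the one that starts at zero. Subtracting the recursions of Section 2.1, as in Lemma 2 of Matsubara et al. (2026), gives
$$U_t^{\theta,w}-U_t=\rho^t(w-U_0)+\delta G_t^\theta .\tag{S1}$$
For $\delta\ne0$, the sequence $(U_t^{\theta,w}-U_t)/\delta$ is therefore a $\theta$-solution.

**Lemma 4.** Let $0<a<\beta_j$ for some $j\le k$. With probability tending to one, every $\theta$-solution with $|\delta|\le T^{-1/3}$ satisfies $\max_{t<T}\|z_t\|_{U_t}>T^a$.

**Lemma 5.** Let $p>0$ satisfy $p\beta_j<1$ for all $j\le k$, and let $\theta\to\theta_*$ as $T\to\infty$. Suppose a $\theta$-solution satisfies
$$z_{0,j}=0\ \text{ for stable }j,\qquad(D_{V_T}z_{T-1})_j=0\ \text{ for unstable }j.\tag{S2}$$
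Then $\|z_t\|_{U_t}\le\Gamma Y_t$ for large $T$ and all $t<T$, where $Y_t$ is a function of $(\xi_r)_{r<T}$ with $\mathbb EY_t^p\le C$. Replacing one $\xi_r$ by $1$ changes $Y_t$ by at most a constant factor.

**Lemma 6.** Let $H_T=\max_{0\le s\le t\le T}\Pi_k(s,t)$. There is a constant $b\ge1$ such that, with probability tending to one,
$$T^{-b}H_T\le\max_{t<T}\|G_t^\theta\|_{U_t}\le T^bH_T\quad\text{for all }|\delta|\le T^{-b}.$$

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Stationarity and independence of the maps give the conditional law of $\xi_t$. Differentiating $\mathbb E\,\mathcal E(x)=x$ gives $\mathbb E\xi=1$.

Let $u_k-u_0\le R$ and $z=\mathcal E(u)-u$. By (1) and Assumption 1, $D_uz$ lies in a fixed cube and has density at most $C_R$. The slope $(z_k-z_0)/(u_k-u_0)$ is linear in $D_uz$, with coefficient one on $(D_uz)_1$. Its density is therefore bounded uniformly in such $u$. Letting $u\to0$ shows that $\xi$ is nondegenerate.

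It also follows that, on $\{d_{t-1}\le R\}$, the ratio $\omega=d_t/d_{t-1}$ has a uniformly bounded conditional density. Its conditional mean is one, so
$$\mathbb E[\sqrt\omega\mid\mathcal F_{t-1}]=1-\tfrac12\mathbb E[(\sqrt\omega-1)^2\mid\mathcal F_{t-1}]\le1-c_R .$$
Hence $\mathbb E[\sqrt{d_t};\ \max_{s<t}d_s\le R]\le(1-c_R)^t\sqrt{d_0}$. Markov's inequality and Borel–Cantelli give exponential decay on $\{\sup_td_t\le R\}$. Finally, $\sup_td_t<\infty$ almost surely because $d_t$ is a positive martingale. ∎

### B.2 Proof of Lemma 2

The maps $\mathcal E_t$, $\phi_t$ and their inverses have bounded derivatives of orders $1$ to $n$. In each case of item 1, $F_t=g(u)$ for a function $g$ bounded in $C^k$, so (1) applies.

If $g$ is one of these four maps, then $z=(Q_{u,z}\circ g^{-1})(g(u))$. By (1), $\|z\|_{g(u)}\le C_R\|z\|_u$ when $u_k-u_0\le R$. This proves item 2 and the bound on $|M_{s,t}|$.

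Since $\log\phi_r'$ is uniformly Lipschitz, each gap of $U_r$ is $\xi_re^{O(d_{r-1})}$ times the corresponding gap of $U_{r-1}$. Thus $(M_{r-1,r})_{jj}=\xi_r^{-j}e^{O(d_{r-1})}$. Diagonal entries of triangular matrices multiply, which completes item 3. ∎

### B.3 Proof of Lemma 3

Condition on $\mathcal F_{s-2}$ and put $y'=D_{U_{s-2}}(F_{s-1}+F_s)$, which determines $U_s$. The density of $(F_{s-1},F_s)$ is at most $C_R/(J(U_{s-2})J(U_{s-1}))$. Changing variables, the density of $(y,y')$ is at most $C_RJ(U_s)/J(U_{s-1})\le C_R$. Its support is bounded by Lemma 2.

The maps after time $s$ are independent of $(y,y')$. Given these maps and $y'$, the event $B$ is determined, and $y^\circ$ does not involve $y_j$. Integrating first over $y_j$ gives a factor $2\epsilon$. Averaging over the later maps gives $\mathbb P(B)$ for every $y'$, by stationarity. The remaining integral is over a bounded set. ∎

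### B.4 Proof of Lemma 4

We find many time blocks in which the past and the future each determine the order-$j$ divided difference, and show that in some block they disagree.

If $\gamma_i=0$ for some $i<j$, replace $j$ by $i$. We may thus assume $\gamma_i\ne0$ for $i<j$. Also $j\ge2$, since $A_0,A_1\le1$. Fix $a<a'<a''<\beta_j$. Put $\ell=\log T$ and $m_i=\lceil\ell^{\,j-i+2}\rceil$ for $i<j$. Consider a block $[s-m_0,s+m_0]$.

**Step 1: a favorable event.** For $i<j$, put $t_i=s-m_i$ if $i$ is stable and $t_i=s+m_i$ if it is unstable. Put $t_-=s-2-m_-$ and $t_+=s+m_+$, with $m_\pm$ chosen as follows.

The variables $\log\Pi_j(s-2,t_-)$ and $\log\Pi_j(s,t_+)$ are independent sums of copies of $-\log A_j$ and $\log A_j$, respectively.

- For a sum with nonnegative drift, take $\lceil\ell^2\rceil$ terms. By the central limit theorem, it exceeds $a'\ell$ with probability bounded below.
- At most one sum has negative drift. Its increment $I$ satisfies $\mathbb Ee^{I/\beta_j}=1$. Under the law tilted by $e^{I/\beta_j}$, the increment has mean $g>0$. Take $\lceil(a'+a'')\ell/(2g)\rceil$ terms. The sum lies in $[a'\ell,a''\ell]$ with tilted probability tending to one, hence with original probability at least $\frac12T^{-a''/\beta_j}$.

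For $i<j$, apply the law of large numbers to the factors of $\Pi_i(s,t_i)$ at distance more than $2\ell^2$ from $s$. These are independent of the two sums above. The other factors have product at least $e^{-C\ell^2}$, while $m_i\ge\ell^3$.

We obtain a constant $\eta>0$ and an event $B=B_-\cap B_+$ with $\mathbb P(B)\ge T^{-1+\eta}$, on which
$$\Pi_j(s,t_\pm)\ge cT^{a'},\qquad\Pi_i(s,t_i)\ge e^{cm_i}\quad(i<j).\tag{S3}$$
Here $B_-$ depends on the $\xi_r$ with $s-m_0<r\le s-2$, and $B_+$ on those with $s<r\le s+m_0$.

**Step 2: one block and one parameter.** Fix $|\delta|\le T^{-1/3}$ and suppose $d_{s-m_0}\le e^{-\sqrt T}$. Since $d_r\le Cd_{r-1}$, the diameters in the block sum to at most one for large $T$. Also $(\rho/\rho_*)^{m_0}\to1$.

Suppose that $B$ occurs and that some $\theta$-solution has $\|z_t\|_{U_t}\le2T^a$ throughout the block. Let $x=D_{U_s}z_s$ and $y=D_{U_s}F_{s-1}$. Solve the recursion forward or backward from $s$, using
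$$F_s+\rho F_{s-1}=(U_s-U_{s-2})/\theta_*-\theta F_{s-1}.\tag{S4}$$
For $t>s$ or $t\le s-2$, this gives
$$D_{U_t}z_t=\rho^{t-s}M_{s,t}\big(x+\theta y\mathbf 1_{\{t<s\}}+e_t\big),$$
where $M_{s,t}$ and $e_t$ are external.

Let $\lambda_{i,t}(x)$ be coordinate $i$ of the right side, divided by $\rho^{t-s}(M_{s,t})_{ii}$. It involves only coordinates $0,\dots,i$ of $x$ and $y$. Its coefficient on $x_i$ is one, and its other coefficients on $x$ are at most $C^{|t-s|}$ in absolute value. By Lemma 2,
$$|\lambda_{i,t}(x)|\le CT^a/\Pi_i(s,t).$$

Let $\bar x_0,\dots,\bar x_{j-1}$ solve the triangular system $\lambda_{i,t_i}(\bar x)=0$, $i<j$. They depend only on external variables and $y_0,\dots,y_{j-1}$. By (S3),
$$|x_i-\bar x_i|\le CT^ae^{-cm_i}+C^{m_i}\sum_{l<i}|x_l-\bar x_l| .$$
Since $m_i=o(m_{i-1})$, induction gives $|x_i-\bar x_i|\le e^{-cm_i/2}$ for large $T$.

Replacing $x_i$ by $\bar x_i$ for all $i<j$ therefore changes $\lambda_{j,t_\pm}(x)$ by at most $C^{\ell^2}e^{-c\ell^3/2}$. In $\lambda_{j,t_-}-\lambda_{j,t_+}$, the unknown $x_j$ cancels and $y_j$ has coefficient $\theta$. Thus
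$$|y_j-y^\circ|\le CT^{a-a'},$$
where $y^\circ$ is as in Lemma 3 and does not depend on the solution.

By Lemma 3, the conditional probability given $\mathcal F_{s-m_0}$ that both $B$ and this inequality hold is $o(\mathbb P(B))$. So, with conditional probability at least $\frac12T^{-1+\eta}$, the block admits no $\theta$-solution bounded by $2T^a$.

**Step 3: all blocks and parameters.** Place at least $T/(5m_0)$ disjoint blocks in $[T/2,T-1]$. By Lemma 1, all of them start with diameter at most $e^{-\sqrt T}$ with probability tending to one. For fixed $\theta$, successive conditioning shows that the probability that they do so and all admit a bounded solution is at most $\exp(-T^\eta/(10m_0))$.

Take a union bound over a net of $\{|\delta|\le T^{-1/3}\}$ with mesh $e^{-m_0^2}$. With probability tending to one, every net point fails in some block.

Now suppose a $\theta$-solution $z$ is bounded by $T^a$ for all $t<T$, and let $\theta'$ be a nearest net point. In any block, the $\theta'$-solution with the same starting value differs from $z$ by at most $e^{-m_0^2}C^{m_0}T^a\le1$ in the norms $\|\cdot\|_{U_t}$. Then $\theta'$ fails in no block, a contradiction. ∎

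### B.5 Proof of Lemma 5

The hypothesis on $p$ excludes $\gamma_j=0$. The vectors $Z_t=D_{U_t}z_t$ satisfy
$$Z_t=\rho M_{t-1,t}Z_{t-1}+D_{U_t}F_t .$$
Stable orders precede unstable ones. So (S2) and Lemma 2 give $Z_{0,j}=0$ for stable $j$, and $|Z_{T-1,j}|\le\Gamma\sum_{l<j}|Z_{T-1,l}|$ for unstable $j$.

Fix a small $\eta>0$ and put $K_j(s,t)=e^{\eta|t-s|}\Pi_j(s,t)$. Solve coordinate $j$ forward if it is stable and backward if it is unstable. Once $|\log(\rho/\rho_*)|\le\eta$, Lemma 2 gives
$$|Z_{t,j}|\le\Gamma\sum_sK_j(s,t)\Big(1+\sum_{l<j}|Z_{s,l}|\Big).$$
The sum is over $0\le s\le t$ in the stable case and $t\le s<T$ in the unstable case. Since $K_j(t,t)=1$, induction on $j$ yields $|Z_t|\le\Gamma Y_t$, where
$$Y_t=\sum_{t_0,\dots,t_k}\ \prod_{j=0}^kK_j(t_j,t_{j+1}),\qquad t_n=t .$$
The chains lie in $[0,T-1]$, with $t_j\le t_{j+1}$ for stable $j$ and $t_j\ge t_{j+1}$ for unstable $j$.

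A chain first increases and then decreases. It crosses each time step in its range once forward, once backward, or once in each direction. The corresponding factors in the product of the $\Pi_j$ are independent across time steps. They are distributed as $A_i$, $A_j^{-1}$ or $\xi^{j-i}$, with $i$ stable and $j$ unstable.

The first two have $p$th moment below one, by convexity and the definition of $\beta_i$ and $\beta_j$. So does the third, by strict Jensen's inequality, because Proposition 2 gives $0<(j-i)p<j/\beta_j<1$. Let $\vartheta<1$ be the largest of these moments.

At most $(2m+1)^n$ chains have a range of length $m$, and each such term has $p$th moment at most $(e^{2\eta p}\vartheta)^m$. Choose $\eta$ with $e^{2\eta p}\vartheta<1$. Then $\mathbb EY_t^p\le C$, by subadditivity if $p\le1$ and by Minkowski's inequality if $p>1$. The last assertion holds because each $\xi_r$ enters each term to a bounded power. ∎

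### B.6 Proof of Lemma 6

Since $\mathbb E\xi=1$, Markov's inequality and a union bound give $\prod_{s<r\le t}\xi_r\le T^3$ for all $s\le t\le T$, with probability tending to one. On this event, $\Pi_j(s,t)\le T^{3k}\Pi_k(s,t)$ for all such $s,t$ and all $j\le k$.

Expand an entry of the triangular product $M_{s,t}=M_{t-1,t}\cdots M_{s,s+1}$. There are at most $(T+1)^k$ terms, each with at most $k$ off-diagonal factors and $k+1$ diagonal stretches. By Lemma 2, $\rho_*^{t-s}|M_{s,t}|\le\Gamma T^CH_T$. Now
$$D_{U_t}G_t^\theta=\sum_{s=1}^t\rho^{t-s}M_{s,t}D_{U_s}F_s .$$
With probability tending to one, this vector and its $\theta$-derivative are therefore bounded by $T^{b'}H_T$ for all $t<T$ and $|\delta|\le1/T$, where $b'$ is a positive constant.

For the lower bound, let $2\le s\le t<T$. By (S4),
$$(D_{U_t}G_t^{\theta_*})_k=-\theta_*\rho_*^{t-s}(M_{s,t})_{kk}\,(y_k-y^\circ),$$
with $y$ and $y^\circ$ as in Lemma 3. Apply that lemma with $\epsilon=T^{-3}$, take a union bound over $(s,t)$, and then let $R\to\infty$. With probability tending to one, $|y_k-y^\circ|>T^{-3}$ for all these pairs.

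Restricting the maximum in $H_T$ to these pairs changes it by a bounded factor. Hence $\max_{t<T}\|G_t^{\theta_*}\|_{U_t}\ge T^{-4}H_T$ with probability tending to one. The derivative bound gives the claim with $b=b'+5$. ∎

## C Main Proofs

### C.1 Proof of Proposition 1

By (S1), $L_T(\theta)=\delta^2a_T(\theta)-2\delta b_T(\theta)+c_T(\theta)$, where
$$a_T=\frac1{nT}\sum_{t=1}^T|G_{t-1}^\theta|_2^2,\qquad b_T=\frac1{nT}\sum_{t=1}^T\langle G_{t-1}^\theta,F_t\rangle .$$
Since the $F_t$ are bounded, $a_T'=O(1)$ and $c_T'=O(1/T)$ uniformly on $\Omega$. The function $b_T$ is a geometrically weighted sum of sample autocovariances of bounded martingale differences. Each has $L^2$ norm $O(T^{-1/2})$, so $\sup_\Omega(|b_T|+|b_T'|)=O_p(T^{-1/2})$.

The variables $F_{t,0}$ are i.i.d. and centered, with some variance $\sigma^2>0$. From $F_t=G_t^\theta-\rho G_{t-1}^\theta$ we get $\inf_\Omega a_T\ge(4nT)^{-1}\sum_{t<T}F_{t,0}^2$. Thus $L_T(\theta_T)\le L_T(\theta_*)$ forces $\theta_T-\theta_*=O_p(T^{-1/2})$. The first-order condition then gives
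$$\sqrt T(\theta_T-\theta_*)=\sqrt T\,b_T(\theta_*)/a_T(\theta_*)+o_p(1).$$

We have $|F_{t,i}-F_{t,0}|\le Cd_{t-1}$, which is summable. Replacing every coordinate by coordinate zero therefore changes $a_T$ and $b_T$ by at most $\Gamma/T$. The ergodic theorem and the martingale central limit theorem give
$$a_T(\theta_*)\to\frac{\sigma^2}{1-\rho_*^2},\qquad\sqrt T\,b_T(\theta_*)\Rightarrow N\Big(0,\frac{\sigma^4}{1-\rho_*^2}\Big).$$
The limiting variance is $1-\rho_*^2=\theta_*(2-\theta_*)$. ∎

### C.2 Proof of Proposition 2

Since $\xi\ge\rho_*$, we have $A_0,A_1\le1$ and $\alpha_2=1/2$.

The function $\psi(q)=q^{-1}\log\mathbb E\xi^q$ increases strictly on $(0,1]$, from $\mathbb E\log\xi$ to $0$. Also $\psi'(1)=\mathbb E[\xi\log\xi]>0$. For unstable $j$, the equation for $\kappa_j$ reads
$$\psi(j/\beta_j)=(\log\rho_*)/j .$$
Hence $j/\beta_j<1$. Inverting $\psi$ near one gives $\beta_j=j+|\log\rho_*|/\psi'(1)+O(1/j)$. If every $\beta_j$ is finite, then $\alpha_n=\beta_{n-1}$ for large $n$.

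Finally, each $\gamma_j$ is real analytic in $\theta_*\in(0,1)$ and tends to $-\infty$ as $\theta_*\to1$. It thus has at most countably many zeros. ∎

### C.3 Upper Bounds in Theorems 1 and 2

By Proposition 1 and Lemma 2, $\mathcal R_T(\theta_*,U_0)=O_p(1)$. Let $(\theta,w)$ be either minimizer in Definition 1. Both terms of its criterion are $O_p(1)$, so Lemma 2 gives
$$\delta=O_p(T^{-1/2}),\qquad\max_{t<T}\|U_t^{\theta,w}-U_t\|_{U_t}=O_p(1).\tag{S5}$$
By (S1) and Lemma 4, $\delta=O_p(T^{-a})$ for every $a<\max_{j\le k}\beta_j$. This proves Theorem 1(1) for both estimators.

Now let $\gamma\ge0$. The variable $\log H_T$ is the largest rise of a random walk with bounded increments, mean $\gamma$ and variance $\tau^2$. If $\gamma>0$, it differs from the endpoint of the walk by $O_p(1)$. If $\gamma=0$, Donsker's theorem and Lévy's identity give $(\log H_T)/(\tau\sqrt T)\Rightarrow\max_{[0,1]}|W|$. In both cases, for every fixed real $m$,
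$$\mathbb P(r_TH_T>T^m)\to\Psi(x).\tag{S6}$$

For $\tilde\theta_T$, (S5) says that $|\delta|\max_{t<T}\|G_t^\theta\|_{U_t}=O_p(1)$. Apply Lemma 6 first with horizon $N=\lfloor T^{1/(3b)}\rfloor$, which is allowed because $\delta=o_p(N^{-b})$. Since $\log H_N/\log N\to\infty$ in probability, we get
$$\delta=O_p(N^b/H_N)=o_p(T^{-b}).$$
Lemma 6 now applies with horizon $T$ and gives $\delta=O_p(T^b/H_T)$. With (S6), this proves the right-hand inequality of Theorem 2(2). ∎

### C.4 Lower Bounds in Theorems 1 and 2

#### C.4.1 Reduction to total variation

Let $\bar{\mathbb P}_\theta$ be the mixture of the $\mathbb P_{\theta,u}$ under a fixed prior on $\mathcal U$. For any estimator, the events $\{|\check\theta-\theta_*-3ir_T|\le r_T\}$, $1\le i\le N$, are disjoint. One of them has $\bar{\mathbb P}_{\theta_*}$-probability at most $1/N$. Hence, for large $T$,
$$\mathcal S_T(r_T,\mathcal U)\le\frac1N+\max_{i\le N}\mathrm{TV}\big(\bar{\mathbb P}_{\theta_*},\bar{\mathbb P}_{\theta_*+3ir_T}\big).$$
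Since $N$ is arbitrary, it suffices to bound the total variation distance when $\delta$ is a fixed multiple of $r_T$.

#### C.4.2 Known initial vector

We use a standard predictable Hellinger bound (compare Kabanov et al., 1986). For two laws $P,Q$ of a sequence with conditional densities $p_t,q_t$, let $h_t=\frac12\int(\sqrt{p_t}-\sqrt{q_t})^2$. Then, for $0<\epsilon<1$,
$$\mathrm{TV}(P,Q)\le P\Big(\sum_th_t>\epsilon\Big)+2\sqrt{2\epsilon}.\tag{S7}$$
To see this, let $Q'$ use $q_t$ while $h_1+\dots+h_t\le\epsilon$, and $p_t$ afterwards. The Hellinger affinity of $P$ and $Q'$ is at least $1-\epsilon$, so $\mathrm{TV}(P,Q')\le\sqrt{2\epsilon}$. Also $\mathrm{TV}(Q,Q')\le Q'(\sum_th_t>\epsilon)$. Together these give (S7).

Take $P=\mathbb P_{\theta_*,U_0}$ and $Q=\mathbb P_{\theta,U_0}$. By (1), both densities in Assumption 1(b) are supported on $\{\|v-u\|_u\le C_R\}$, a set of volume at most $C_RJ(u)$. Using (S1), we obtain
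$$h_t\le\Gamma\delta^2\|G_{t-1}^\theta\|_{U_{t-1}}^2 .$$
For perturbations too large for Assumption 1(b), this holds because $h_t\le1$.

Suppose $\gamma<0$ and $r_T=T^{-a}$ with $a>\alpha_n$. Choose $1/a<p<1/\alpha_n\le2$. All orders are stable, so $G^\theta$ satisfies (S2). Lemma 5 gives
$$\sum_th_t\le\Gamma\delta^2\Big(\sum_{t<T}Y_t^p\Big)^{2/p}=O_p(T^{2/p-2a})=o_p(1).$$
The total variation distance thus tends to zero. This completes Theorem 2(1), and proves Theorem 1(2) when $\gamma<0$.

If $\gamma\ge0$ and $r_T$ is as in Theorem 2(2), Lemma 6 gives $\sum_th_t\le\Gamma T^{2b+1}r_T^2H_T^2$ with probability tending to one. By (S6) and (S7), the limit superior of the total variation distance is at most $\Psi(x)$. This completes Theorem 2.

#### C.4.3 Unknown initial vector

It remains to prove Theorem 1(2) when $\gamma>0$ and $\alpha_n<a<\infty$. Here $\alpha_n>k\ge2$ and $\delta=O(T^{-a})$. We hide the change in $\theta$ by a data-dependent change in the initial vector.

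Let $\pi$ be the uniform density on an open cube in $\mathcal U$. The joint density of the initial vector and the data $v\in\mathcal C^T$ is
$$g_\theta(u,v)=\pi(u)\prod_{t=1}^Tf(v_t\mid U_{t-1}^{\theta,u}),$$
taken as zero when $\pi(u)=0$. Define $w=w(u,v)$ by
$$w_j=u_j\ \ (j\text{ stable}),\qquad\big(D_{v_T}(U_{T-1}^{\theta,w}-U_{T-1}^{\theta_*,u})\big)_j=0\ \ (j\text{ unstable}).$$

The vector $U_{T-1}^{\theta,w}-\rho^{T-1}w$ does not depend on $w$, and $D_{v_T}$ is triangular. So for fixed $v$, the map $u\mapsto w$ is a triangular affine bijection. Its determinant is $\Delta=(\rho_*/\rho)^{(T-1)m}$, where $m$ counts the unstable orders. Since $T\delta\to0$, we have $\Delta\to1$.

It follows that $g'(u,v)=\Delta\,g_\theta(w(u,v),v)$ is a probability density whose $v$-marginal is $\bar{\mathbb P}_\theta$. Therefore
$$\mathrm{TV}(\bar{\mathbb P}_{\theta_*},\bar{\mathbb P}_\theta)\le\mathbb E_{g_{\theta_*}}(1-g'/g_{\theta_*})_+ .$$
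By dominated convergence, it suffices to show that $g'/g_{\theta_*}\to1$ in $\mathbb P_{\theta_*,u}$-probability for each $u$ in the cube.

By construction, $z_t=(U_t^{\theta,w}-U_t)/\delta$ satisfies (S2). Choose $1/a<p<1/\alpha_n<1$. Lemma 5 gives
$$\max_{t<T}\|\delta z_t\|_{U_t}=O_p(T^{1/p-a})=o_p(1).$$
With probability tending to one, $\pi(w)=\pi(u)$ and Assumption 1(b) applies at every step. Put $\Lambda_t=\{J(U_{t-1})f(V_t\mid U_{t-1})\}^{-1/2}$. On this event,
$$\sum_{t=1}^T\left|\sqrt{\frac{f(V_t\mid U_{t-1}+\delta z_{t-1})}{f(V_t\mid U_{t-1})}}-1\right|\le\Gamma|\delta|\sum_{t=1}^TY_{t-1}\Lambda_t .\tag{S8}$$

Because $\|F_t\|_{U_{t-1}}\le C$, we have $\mathbb E[\Lambda_t^2\mid\mathcal F_{t-1}]\le C$. The same bound holds after conditioning further on $(\xi_r)_{r>t}$, which is independent of $\mathcal F_t$. By Lemma 5, $Y_{t-1}$ is comparable to a function of $(\xi_r)_{r\ne t}$. Hence $\mathbb E(Y_{t-1}\Lambda_t)^p\le C$.

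Since $p<1$, the right side of (S8) is $O_p(T^{1/p-a})=o_p(1)$. The product of the likelihood ratios thus tends to one, as required. ∎

## D Verification of the Perturbed Maps

We prove Proposition 3. The series in (2) is centered, and it is stationary because $X$ is uniform. The series and each of its derivatives have deterministic bounds. Thus (a) holds whenever $\varepsilon$ is small enough to keep $\mathcal E'$ bounded away from zero, a condition that does not involve $n$.

For (b), fix $u$ with $u_k-u_0\le R$. Collect in a vector $\zeta$ the boundedly many $\zeta_{m,j}$ with $j\le k$ whose terms can be nonzero on $[u_0-1,u_k+1]$. Condition on all other variables. For small $\|h\|_u$,
$$D_u\big(\mathcal E(u+h)-u\big)=c(h)+N(h)\zeta$$
for a vector $c(h)$ and a matrix $N(h)$. Write $u+h=(\mathrm{Id}+Q_{u,h})(u)$ and apply (1). The bounds on $n=k+1$ derivatives show that $c(h)$ and $N(h)$ are bounded and that
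$$|c(h)-c(0)|+|N(h)-N(0)|\le C_R\|h\|_u .$$

Every polynomial $Q$ of degree at most $k$ equals $\sum_m\chi(\cdot-X-m)Q$. Expanding $Q$ about each point $X+m$ shows that $N(0)$ has a right inverse of norm at most $C_R$.

Append to $N(h)$ fixed rows that form an orthonormal basis of $\ker N(0)$, and append zeros to $c(h)$. The resulting square matrix $\bar N(h)$ has a uniformly bounded inverse for small $\|h\|_u$. The square root of the density of $\bar c(h)+\bar N(h)\zeta$ at $y$ is
$$|\det\bar N(h)|^{-1/2}\prod_i\varphi\Big(\big[\bar N(h)^{-1}(y-\bar c(h))\big]_i\Big),\qquad\varphi(z)=\cos(\pi z/2)\mathbf 1_{\{|z|\le1\}} .$$
This function is continuous, bounded by $C_R$ and supported in a fixed ball. Since $\varphi$ is Lipschitz, it differs from its value at $h=0$ by at most $C_R\|h\|_u$.

Integrate the density over the appended coordinates, and then average over the conditioned variables. The same bounds hold for the square root of the result, by the triangle inequality in $L^2$. The result is continuous, which fixes a jointly measurable version of the density. Finally, $\det D_u=1/J(u)$, so changing variables back to $v$ gives Assumption 1(b). ∎
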